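\documentclass[preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newdefinition{remark}{Remark}
\newproof{proof}{Proof}
\newcommand{\eps}{\varepsilon}
\newenvironment{restated}[1]{\par\medskip\noindent\textbf{Theorem~\ref{#1}.}\itshape\ }{\par\medskip}

\begin{document}

\begin{frontmatter}
\title{On the smallest proportion of prefix codes among uniquely decodable codes with $m$ code words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho_{n,L}$ be the proportion of prefix codes among the uniquely decodable codes with length distribution $L$ over an $n$-letter alphabet, and let $\xi_{n,m}$ be its infimum over all $L$ of length $m$ for which such codes exist. We give explicit numbers $\theta_{n,m}$ such that $c^m\theta_{n,m}\leq\xi_{n,m}\leq\theta_{n,m}$ for all $n\geq2$ and $m\geq1$, where $c>0$ is an absolute constant. For fixed $n$, this yields $\xi_{n,m}=n^{-m^2/(4(n-1))+O(m)}$, which improves both the lower and the upper bound of Woryna and determines the order of decay. For $m\leq 2n-2$, we prove that $\xi_{n,m}=\theta_{n,m}$. The exact value was previously known only for $m\leq3$.
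\end{abstract}

\begin{keyword}
uniquely decodable code\sep prefix code\sep length distribution\sep Kraft's inequality\sep flower automaton

\MSC[2020] 94A45\sep 68R15\sep 68Q45
\end{keyword}
\end{frontmatter}

\section{Introduction and the results}

Let $X$ be an alphabet with $n\geq2$ letters. By a {\it code} we mean a sequence $C=(v_1,\ldots,v_m)$ of non-empty words over $X$, and its {\it length distribution} is $L=(|v_1|,\ldots,|v_m|)$. We write $C^*$ for the set of products of code words. The code is {\it uniquely decodable} if distinct sequences of indices always give distinct products. It is a {\it prefix code} if $v_i$ is not a prefix of $v_j$ whenever $i\neq j$. The uniquely decodable codes with length distribution $L$ form a set $UD_n(L)$, which contains the set $PR_n(L)$ of prefix codes. For $L=(a_1,\ldots,a_m)$, each of these sets is non-empty exactly when $\sum_i n^{-a_i}\leq1$ (\cite{McM}). We call $1-\sum_in^{-a_i}$ the {\it deficiency} of $L$, and of every code with this length distribution.

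Let $\mathcal L_{n,m}$ consist of the sequences $L$ of length $m$ with $UD_n(L)\neq\emptyset$. This paper concerns the numbers
$$
\rho_{n,L}:=\frac{|PR_n(L)|}{|UD_n(L)|},\qquad \xi_{n,m}:=\inf_{L\in\mathcal L_{n,m}}\rho_{n,L}.
$$
Woryna proved in \cite{W1} that $\rho_{n,L}<1$ unless $L$ is constant, and in \cite{W2} that $\xi_{n,m}>0$. His bounds involve the smallest positive deficiency of a sequence of length $k$, which equals
\begin{equation}\label{sig}
\varsigma_{n,k}:=\Big(1-\frac rn\Big)n^{-q},\qquad\text{where } k=q(n-1)+r,\quad 0\leq r\leq n-2.
\end{equation}

\begin{theorem}[\cite{W2}, Theorems 2 and 3]\label{old}
For $n\geq2$ and $m\geq1$,
$$
q_{n,m}\,\varsigma_{n,m}^{m-1}\leq\xi_{n,m}\leq\Big(1+\sum_{i=1}^{m-1}\binom{m-1}{i}\frac1{n^i-1}\Big)^{-1},
$$
where $q_{n,m}=1$ if $n\geq m$, and $q_{n,m}=(m-1)!/(m-1)^{m-1}$ otherwise.
\end{theorem}

For fixed $n$, the left side is $n^{-m^2/(n-1)+O(m)}$, while the right side is of order $(1+1/n)^{-m}$. Thus Theorem~\ref{old} does not decide whether $\ln(1/\xi_{n,m})$ grows linearly or quadratically in $m$. To our knowledge, the only exact values found for $m\geq2$ are $\xi_{n,2}=1-1/n$ (\cite{W2}), and $\xi_{2,3}=1/6$ and $\xi_{n,3}=1-2/n$ for $n\geq3$ (\cite{W3}).

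Our main result determines $\xi_{n,m}$ up to a factor exponential in $m$, uniformly in the size of the alphabet. Let us define
$$
\theta_{n,m}:=\min_{0\leq k<m}\varsigma_{n,k}^{\,m-k}.
$$

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that, for all $n\geq2$ and $m\geq1$,
$$
c^m\,\theta_{n,m}\leq\xi_{n,m}\leq\theta_{n,m}.
$$
\end{theorem}

The proof gives $c=10^{-10}$, which we have not tried to optimize. For the second result, we show that the upper bound is exact when the alphabet is large enough.

\begin{theorem}\label{exact}
If $n\geq2$ and $1\leq m\leq2n-2$, then
$$
\xi_{n,m}=\theta_{n,m}=\min_{0\leq k<\min(m,n)}\Big(1-\frac kn\Big)^{m-k}.
$$
\end{theorem}

This answers, for $m\leq2n-2$, the question about the exact value raised in \cite{W2}. For example, $\xi_{n,4}=(1-2/n)^2$ for every $n\geq3$. Some restriction on $m$ is necessary: we have $\xi_{n,m}<\theta_{n,m}$ whenever $m\geq3n-3$, and for $n\leq4$ also when $m=2n-1$ (Remark~\ref{range}). The two theorems give the following asymptotic formulae.

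\begin{corollary}\label{asym}
\begin{itemize}
\item[(i)] For every fixed $n\geq2$, we have $\xi_{n,m}=n^{-m^2/(4(n-1))+O(m)}$.
\item[(ii)] For $m\geq2$, we have $\ln\xi_{n,m}=(1+O(1/\ln m))\ln\theta_{n,m}$ uniformly in $n\geq2$.
\item[(iii)] If $n\to\infty$ and $m^2/n\to\gamma\in[0,\infty)$, then $\xi_{n,m}\to e^{-\gamma/4}$.
\item[(iv)] $\xi_{n,n}=(1+o(1))e^{-n/e}$ as $n\to\infty$.
\end{itemize}
\end{corollary}
\begin{proof}
The function $r\mapsto\ln(1-r/n)$ is concave on $[0,n-1]$. Hence $\varsigma_{n,k}\geq n^{-k/(n-1)}$, with equality when $n-1$ divides $k$. Some multiple $k$ of $n-1$ satisfies $0\leq k<m$ and $|k-m/2|\leq(n-1)/2$. Therefore
\begin{equation}\label{thetasize}
\frac{m^2}{4(n-1)}-\frac{n-1}4\leq\log_n\frac1{\theta_{n,m}}\leq\frac{m^2}{4(n-1)},
\end{equation}
and (i) follows from Theorem~\ref{main}. In (ii), we may assume $m\geq2n-1$ by Theorem~\ref{exact}. Then (\ref{thetasize}) gives
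$$
\ln\frac1{\theta_{n,m}}\geq\frac{3m^2\ln n}{16(n-1)}\geq\frac3{16}m\ln m,
$$
and we apply Theorem~\ref{main} again. For $m\leq n/2$, Theorem~\ref{exact} gives $\ln\xi_{n,m}=-(1+O(m/n))\lfloor m^2/4\rfloor/n$, which proves (iii). It also gives $\xi_{n,n}=\min_{1\leq d\leq n}(d/n)^d$. The function $d\ln(d/n)$ has the minimum $-n/e$ at $d=n/e$, and rounding $d$ changes its value by $O(1/n)$. This proves (iv).\qed
\end{proof}

The lower bound in Theorem~\ref{old} comes from counting all injective codes in place of the uniquely decodable ones. To reach the exponent in Corollary~\ref{asym}(i), we show that a code of small deficiency has few uniquely decodable extensions. Suppose that $C$ has deficiency $\eps$ and no word longer than $\ell$. If $C$ is a prefix code, then exactly $\eps n^\ell$ words of length $\ell$ extend it to a prefix code. In Section~\ref{s2}, we prove that unique decodability allows at most $6\ell$ times as many.

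\begin{theorem}\label{ext}
Let $C=(v_1,\ldots,v_k)$, $k\geq1$, be a uniquely decodable code with deficiency $\eps>0$ and with code words of length at most $\ell$. Then $(v_1,\ldots,v_k,w)$ is uniquely decodable for at most $6\ell\eps n^\ell$ words $w\in X^\ell$.
\end{theorem}

In Section~\ref{s3}, we refine this estimate by an entropy argument and derive the lower bound of Theorem~\ref{main}. The upper bound is proved in Section~\ref{s4} by appending long random words to a code of minimal positive deficiency. This generalizes the sequences $(1,a,\ldots,a)$ of \cite{W2} and $(1,1,a)$, $(1,2,a)$ of \cite{W3}. Theorem~\ref{exact} is proved in Section~\ref{s5}.

Several of our tools are borrowed. The flower automaton is standard (\cite{BPR}). Averages of its matrices were used to find uncompletable words by Kiefer and Mascle \cite{KM} and by Chandelkar and Chadha \cite{CC}; for eigenvector weights in unambiguous automata, see Kiefer and Ryzhikov \cite{KR}. The measure in Section~\ref{s3} is the image of Parry's measure \cite{Par} under the labelling of this automaton. The passage to high powers in Proposition~\ref{weight} follows Karush's proof of McMillan's inequality \cite{Kar}.

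Apart from $\xi_{2,3}$, the exact value of $\xi_{n,m}$ for $m\geq2n-1$ remains open. We also do not know whether $c^m$ in Theorem~\ref{main} can be replaced by $e^{-o(m)}$.

\section{Extending a code by one word -- the proof of Theorem~\ref{ext}}\label{s2}

Let $C$, $\eps$ and $\ell$ be as in Theorem~\ref{ext}, and put $a_i:=|v_i|$. Let $W$ be the set of all $w\in X^\ell$ for which $(v_1,\ldots,v_k,w)$ is uniquely decodable. Since $\eps>0$, there is a unique $z\in(1/n,1]$ with $\sum_iz^{a_i}=1$. We put
$$
\mu:=\sum_{i=1}^ka_iz^{a_i}\geq1,\qquad y:=(nz)^{-\ell}\in(0,1).
$$

\begin{lemma}\label{ymu}
We have $y\geq1-\ell\eps$ and $\mu(1-y)\leq\ell\eps$. In particular,
\begin{equation}\label{y4}
\mu(y^{-4}-1)\leq\ell\eps\,(y^{-1}+y^{-2}+y^{-3}+y^{-4}).
\end{equation}
\end{lemma}
\begin{proof}
From $1=\sum_in^{-a_i}(nz)^{a_i}\geq nz(1-\eps)$, we get $y\geq(1-\eps)^\ell\geq1-\ell\eps$. By the concavity of $s\mapsto1-y^s$ on $[0,1]$,
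$$
\eps=\sum_iz^{a_i}(1-y^{a_i/\ell})\geq\sum_iz^{a_i}\frac{a_i}\ell(1-y)=\frac{\mu(1-y)}\ell.
$$
Multiplying by $\ell(y^{-1}+\ldots+y^{-4})$ gives (\ref{y4}).\qed
\end{proof}

The {\it flower automaton} of $C$ is the labelled directed graph with the vertices $o$ and $(i,p)$, where $1\leq i\leq k$ and $1\leq p<a_i$, which consists of the cycles
$$
o\to(i,1)\to\ldots\to(i,a_i-1)\to o\qquad(1\leq i\leq k).
$$
The $i$-th cycle is labelled by $v_i$. For $w\in X^*$, let $M_w$ be the matrix whose $(q,q')$ entry counts the paths from $q$ to $q'$ labelled by $w$. Then $M_{uw}=M_uM_w$, and $M_w(o,o)$ is the number of factorizations of $w$ over $C$. Put $A:=\sum_{x\in X}M_x$. We define a row vector $\alpha$ and a column vector $\beta$ by
$$
\alpha(o)=\beta(o)=1,\qquad\alpha(i,p)=z^p,\qquad\beta(i,p)=z^{a_i-p}.
$$
The equality $\sum_iz^{a_i}=1$ gives
\begin{equation}\label{eig}
z\alpha A=\alpha,\qquad zA\beta=\beta,\qquad\alpha\beta=1+\sum_i(a_i-1)z^{a_i}=\mu.
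\end{equation}

\begin{lemma}\label{rank}
The matrix $\beta\alpha$ is a finite sum $\sum_{u\in X^*}\gamma_uM_u$ with $\gamma_u\geq0$ and $\sum_u\gamma_u\leq\mu y^{-3}$.
\end{lemma}
\begin{proof}
Put $\pi_t:=(zA)^t(o,o)$, and $\tau_j:=\sum_{i\colon a_i>j}z^{a_i}$ for $0\leq j<\ell$. Then $\tau_0=1$ and $\sum_j\tau_j=\mu$. For $t\geq\ell$, the entry of $(zA)^t$ in row $o$ and column $(i,p)$ is $\pi_{t-p}z^p$. Hence the coordinate $o$ of the equality $(zA)^t\beta=\beta$ reads
\begin{equation}\label{ren}
\sum_{j=0}^{\ell-1}\tau_j\pi_{t-j}=1\qquad(t\geq\ell).
\end{equation}

Fix vertices $q,q'$. Let $d<\ell$ be the distance from $q$ to $o$, and $d'<\ell$ the distance from $o$ to $q'$. In a path of length $t\geq2\ell$ from $q$ to $q'$, the first $d$ edges and the last $d'$ edges are forced, and the rest is an arbitrary path from $o$ to $o$. Thus $(zA)^t(q,q')=\beta(q)\pi_{t-d-d'}\alpha(q')$. Applying (\ref{ren}) with $t=3\ell-d-d'$, we obtain
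$$
\sum_{j=0}^{\ell-1}\tau_j(zA)^{3\ell-j}=\beta\alpha.
$$
Since $A^t=\sum_{u\in X^t}M_u$, the left side has the required form, and its coefficients add up to $\sum_j\tau_j(nz)^{3\ell-j}\leq\mu y^{-3}$.\qed
\end{proof}

For $w\in X^*$, let us define
$$
f(w):=\frac{(nz)^{|w|}}\mu\,\alpha M_w\beta\geq0.
$$
By (\ref{eig}), the function $f$ equals $1$ at the empty word, and
\begin{equation}\label{mart}
\frac1n\sum_{x\in X}f(wx)=f(w)=\frac1n\sum_{x\in X}f(xw).
\end{equation}
We write $\mathbb E_t$ for the arithmetic mean over $X^t$. In particular, $\mathbb E_tf=1$ for every $t$.

\begin{proposition}\label{weight}
Every $w\in X^*$ satisfies $f(w)\leq(nz)^{|w|}y^{-3}$. Every $w\in W$ satisfies $f(w)\leq y^{-4}-1/(\mu y)$.
\end{proposition}
\begin{proof}
Let $E$ be the matrix whose only non-zero entry is $E(o,o)=1$. Put $B:=M_w+E$ if $w\in W$, and $B:=M_w$ otherwise. We claim that for all words $u_0,\ldots,u_s$,
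\begin{equation}\label{unamb}
(M_{u_0}BM_{u_1}B\cdots BM_{u_s})(o,o)\leq1.
\end{equation}
If $B=M_w$, the left side counts the factorizations of $u_0wu_1w\cdots wu_s$ over $C$, so the claim holds. If $B=M_w+E$, we expand the product. Consider the term in which $E$ is chosen at a set $S$ of the $s$ places. It counts those factorizations of the same word over $(v_1,\ldots,v_k,w)$ in which the new code word is used exactly at the displayed occurrences of $w$ indexed by $S$. Different sets $S$ give different factorizations, so (\ref{unamb}) follows from $w\in W$.

Now we multiply (\ref{unamb}) by $\gamma_{u_0}\cdots\gamma_{u_s}$ and sum over $u_0,\ldots,u_s$. By Lemma~\ref{rank} and $\alpha(o)=\beta(o)=1$, the result is
$$
(\alpha B\beta)^s\leq(\mu y^{-3})^{s+1}.
$$
Taking $s$-th roots and letting $s\to\infty$, we get $\alpha B\beta\leq\mu y^{-3}$. Since $\alpha E\beta=1$ and $(nz)^\ell=y^{-1}$, both assertions follow.\qed
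\end{proof}

We can now prove the extension theorem.

\begin{restated}{ext}
Under the assumptions of this section, $|W|\leq6\ell\eps n^\ell$.
\end{restated}
\begin{proof}
If $\ell\eps>1/6$, this follows from $|W|\leq n^\ell$. Otherwise $y\geq5/6$ by Lemma~\ref{ymu}. By Proposition~\ref{weight}, the function $y^{-4}-f$ is non-negative on $X^\ell$ and is at least $1/(\mu y)$ on $W$. Its mean is $y^{-4}-1$. Hence, by (\ref{y4}),
$$
|W|n^{-\ell}\leq\mu y(y^{-4}-1)\leq\ell\eps(1+y^{-1}+y^{-2}+y^{-3})\leq6\ell\eps.
$$
This completes the proof.\qed
\end{proof}

\section{The lower bound for $\xi_{n,m}$ -- the first part of Theorem~\ref{main}}\label{s3}

Permuting $L$ does not change $\rho_{n,L}$, so let $L=(a_1,\ldots,a_m)\in\mathcal L_{n,m}$ be nondecreasing. We put $\eps_0:=1$ and, for $1\leq i\leq m$,
$$
\eps_i:=1-\sum_{j\leq i}n^{-a_j},\qquad N_i:=n^{a_i}\eps_{i-1},\qquad\lambda_i:=\max_{j\leq i}\log_nN_j.
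$$
The numbers $N_i$ are positive integers, and $\lambda_i\geq1$ because $N_1=n^{a_1}$. When the words of a prefix code are chosen in turn, there are $N_i$ choices for the $i$-th one. Hence (see also \cite{W1})
\begin{equation}\label{pr}
|PR_n(L)|=\prod_{i=1}^mN_i.
\end{equation}
Directly from (\ref{sig}), the numbers $\varsigma_{n,k}$ decrease with $k$ and satisfy
\begin{equation}\label{sigprop}
\varsigma_{n,k+n-1}=\varsigma_{n,k}/n,\qquad\varsigma_{n,k}\leq2^{-\lfloor k/(n-1)\rfloor}\leq2^{1-(k+1)/n}.
\end{equation}
The second inequality of the next lemma is due to Woryna (\cite{W2}, Proposition~1). We also need its relative version.

\begin{lemma}\label{def}
If $0\leq s\leq t<m$, then $\eps_t\geq n^{-\lceil(t-s)/(n-1)\rceil}\eps_s$ and $\eps_t\geq\varsigma_{n,t}$.
\end{lemma}
\begin{proof}
For the first inequality, it suffices to treat $1\leq t-s\leq n-1$ and to iterate. Put $a:=a_{s+1}$ and $N:=N_{s+1}$, so that $\eps_s=Nn^{-a}$. Suppose that exactly $h$ of the numbers $a_{s+1},\ldots,a_t$ equal $a$. Since $\eps_t>0$, we have $h+1\leq N$. Thus
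$$
n^a\eps_t\geq N-h-\frac{n-1-h}n=N-(h+1)\frac{n-1}n\geq\frac Nn,
$$
as required. Next, if $t=q(n-1)+r$ with $0\leq r\leq n-2$, then $\eps_t\geq n^{-q}\eps_r\geq n^{-q}(1-r/n)$.\qed
\end{proof}

Using Theorem~\ref{ext} for each word in turn would cost a factor $\prod_i6a_i$, which is not exponential in $m$. The following proposition avoids this loss. From now on, $K:=3000$.

\begin{proposition}\label{ext2}
Let $2\leq i\leq m$ and $C\in UD_n((a_1,\ldots,a_{i-1}))$. At most $K\lambda_i^2N_i$ words of length $a_i$ extend $C$ to a uniquely decodable code.
\end{proposition}
\begin{proof}
We use the notation of Section~\ref{s2} with $\ell=a_i$ and $\eps=\eps_{i-1}$, and we write $N:=N_i=\eps n^\ell$ and $\lambda:=\lambda_i$.

Suppose first that $\ell\eps>1/12$. Then
$$
\ell=\log_nN+\log_n(1/\eps)\leq\lambda+\log_2(12\ell)\leq\lambda+\ell/2+4,
$$
so $\ell\leq10\lambda$, and $|W|\leq N/\eps\leq12\ell N\leq120\lambda N$.

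Now let $\ell\eps\leq1/12$. Lemma~\ref{ymu} gives $y\geq11/12$ and $\mu(y^{-4}-1)\leq6\ell\eps\leq1/2$. By Proposition~\ref{weight},
\begin{equation}\label{fb}
f(w)\leq\frac32\quad\text{if }|w|\leq\ell,\qquad f(w)\leq1-\frac1{2\mu}\quad\text{if }w\in W.
\end{equation}
Put $\kappa:=\ln(nz)$. Using Lemma~\ref{ymu} again, we get
$$
\kappa=\frac{\ln(1/y)}\ell\leq\frac{1-y}{\ell y}\leq\frac{12\eps}{11\mu}.
$$

By (\ref{mart}), the numbers $n^{-t}f(w)$, $w\in X^t$, give the distribution of the first $t$ terms of a stationary random sequence $\chi_1,\chi_2,\ldots$ of letters. Let $D_t:=\mathbb E_t(f\ln f)$, with $0\ln0=0$. In terms of the Shannon entropy $H$,
$$
D_t-D_{t-1}=\ln n-H(\chi_t\mid\chi_1,\ldots,\chi_{t-1}).
$$
These differences are nondecreasing in $t$, by stationarity and because conditioning does not increase entropy. Proposition~\ref{weight} gives $D_t\leq\kappa(t+3\ell)$ for all $t$. Consequently, $D_t-D_{t-1}\leq\kappa$ for all $t\geq1$.

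Let $w_{[s]}$ denote the prefix of $w$ of length $s$. By Taylor's formula, for $0\leq a\leq3/2$ and $0<b\leq3/2$,
$$
a\ln a-b\ln b-(1+\ln b)(a-b)\geq(a-b)^2/3.
$$
We apply this to $a=f(w)$ and $b=f(w_{[t-1]})$, where $w\in X^t$ and $1\leq t\leq\ell$. The words with $b=0$ also have $a=0$ and contribute nothing. The term $(1+\ln b)(a-b)$ has mean zero by (\ref{mart}). Therefore
\begin{equation}\label{inc}
\mathbb E_t\big(f(w)-f(w_{[t-1]})\big)^2\leq3\kappa\leq4\eps/\mu\qquad(1\leq t\leq\ell).
\end{equation}
In particular, $|f(w)-f(w_{[t-1]})|\leq2\sqrt{n^t\eps/\mu}$ for each $w\in X^t$. Summing a geometric series, we obtain
$$
|f(u)-1|\leq7\sqrt{n^s\eps/\mu}\qquad(u\in X^s,\ s\leq\ell).
$$

Take $j:=\lceil\log_n(784\mu N)\rceil$ and $s:=\max(0,\ell-j)$. Then $|f(u)-1|\leq1/(4\mu)$ for all $u\in X^s$. Indeed, this is trivial for $s=0$, and otherwise $n^s\eps=Nn^{-j}\leq1/(784\mu)$. Hence, by (\ref{fb}),
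$$
|f(w)-f(w_{[s]})|\geq\frac1{4\mu}\qquad(w\in W).
$$
The functions $w\mapsto f(w_{[t]})-f(w_{[t-1]})$ are pairwise orthogonal on $X^\ell$ by (\ref{mart}). So (\ref{inc}) gives $\mathbb E_\ell(f(w)-f(w_{[s]}))^2\leq4j\eps/\mu$, and we conclude that
$$
|W|\leq16\mu^2\cdot\frac{4j\eps}\mu\cdot n^\ell=64\mu jN.
$$

It remains to estimate $\mu$ and $j$. For $h<i$, we have $z^{a_h}\leq n^{-a_h}/y=(\eps_{h-1}-\eps_h)/y$ and $a_h\leq\lambda+\log_n(1/\eps_{h-1})$. Thus
$$
\mu\leq\frac{12}{11}\int_0^1\Big(\lambda+\log_n\frac1x\Big)dx=\frac{12}{11}\Big(\lambda+\frac1{\ln n}\Big)\leq3\lambda.
$$
Then $j\leq11+\log_2\mu+\lambda\leq15\lambda$, and $|W|\leq2880\lambda^2N$.\qed
\end{proof}

\begin{corollary}\label{prod}
$\displaystyle\frac1{\rho_{n,L}}\leq\prod_{i=1}^m\min\Big\{\frac1{\eps_{i-1}},\ 6a_i,\ K\lambda_i^2\Big\}$.
\end{corollary}
\begin{proof}
Every initial segment of a uniquely decodable code is uniquely decodable. There are at most $n^{a_i}=N_i/\eps_{i-1}$ choices for its $i$-th word. For $i\geq2$, Theorem~\ref{ext} and Proposition~\ref{ext2} give the further bounds $6a_iN_i$ and $K\lambda_i^2N_i$. For $i=1$, the minimum equals $1/\eps_0=1$. Now we divide by (\ref{pr}).\qed
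\end{proof}

\begin{remark}
The first entry of the minimum, together with Lemma~\ref{def}, already gives $\xi_{n,m}\geq\prod_{k=1}^{m-1}\varsigma_{n,k}$. This exceeds the lower bound of Theorem~\ref{old} for all $n,m\geq2$, and for small $m$ it is more useful than $c^m\theta_{n,m}$.
\end{remark}

We turn to the main estimate.

\begin{restated}{main}
{\rm(Lower bound.)} With $c=10^{-10}$, we have $\rho_{n,L}\geq c^m\theta_{n,m}$ for all $n\geq2$, $m\geq1$ and $L\in\mathcal L_{n,m}$.
\end{restated}
\begin{proof}
If $m<n$, then $\eps_i\geq1-i/m$, and Corollary~\ref{prod} gives $\rho_{n,L}\geq m!/m^m\geq e^{-m}$. Since $\theta_{n,m}\leq1$, we may assume that $x:=m/n\geq1$. Put
$$
\eps:=\eps_{m-1},\qquad G:=K\big(\log_n(2m)\big)^2,
$$
so that $K\leq G\leq K(2+\log_2x)^2$.

Suppose first that $1/\eps\leq G^2$. Then $1/\rho_{n,L}\leq G^{2m}$ by Corollary~\ref{prod}. By (\ref{sigprop}), we also have $\theta_{n,m}\leq\varsigma_{n,\lfloor m/2\rfloor}^{m/2}\leq2^{(1/2-x/4)m}$. Hence
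$$
\frac{\theta_{n,m}}{\rho_{n,L}}\leq\Big(K^2(2+\log_2x)^4\,2^{1/2-x/4}\Big)^m\leq(230K^2)^m\leq c^{-m}.
$$

From now on, let $G<\eps^{-1/2}$. Let $p\geq0$ be the least index with $\eps_p\leq2\eps$, and let $k\geq0$ be the least index with $\varsigma_{n,k}\leq4\eps$. Lemma~\ref{def} gives $k\leq p\leq m-1$. Since $4\eps<1$, we have $k\geq1$. Thus $4\eps<\varsigma_{n,k-1}$, and by (\ref{sigprop}),
\begin{equation}\label{small}
\eps<2^{-k/n}.
\end{equation}
For $1\leq j\leq p$, we have $\eps_{j-1}/2>\eps\geq\eps_{j-1}(1-m/N_j)$, and so $N_j<2m$. Therefore
\begin{equation}\label{mid}
K\lambda_p^2\leq G.
\end{equation}

We claim that the first $k$ indices satisfy
\begin{equation}\label{width}
N_j\leq2(p-k+n)\qquad(1\leq j\leq k).
\end{equation}
Fix such a $j$ and put $g:=\lfloor N_j/2\rfloor$. We have $\eps_{j-1}\geq\varsigma_{n,j-1}>4\eps$. The next $g$ lengths reduce the deficiency by at most $gn^{-a_j}\leq\eps_{j-1}/2$, so it stays above $2\eps$. Hence $j-1+g<p$ and $\eps_{j-1+g}\geq\varsigma_{n,j-1}/2$. Let $b:=\lceil(p-j+1-g)/(n-1)\rceil$. By Lemma~\ref{def} and (\ref{sigprop}),
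$$
4\eps\geq2\eps_p\geq2n^{-b}\eps_{j-1+g}\geq\varsigma_{n,\,j-1+b(n-1)}.
$$
The minimality of $k$ yields $k\leq j-1+b(n-1)\leq p-g+n-2$. Since $N_j\leq2g+1$, this proves (\ref{width}).

Put $\omega:=(p-k)/n$. By (\ref{width}), we have $\lambda_k\leq2+\log_2(1+\omega)\leq2(1+\omega)$. We now apply Corollary~\ref{prod}, bounding its $i$-th factor by $K\lambda_k^2$ for $i\leq k$, by $G$ for $k<i\leq p$ (see (\ref{mid})), and by $1/\eps$ for $i>p$. This gives
$$
\frac1{\rho_{n,L}}\leq\big(4K(1+\omega)^2\big)^k\,(G\eps)^{p-k}\,\eps^{-(m-k)}.
$$
By (\ref{small}), we have $(G\eps)^{p-k}\leq\eps^{(p-k)/2}\leq2^{-k\omega/2}$. By the choice of $k$, we have $\eps^{-(m-k)}\leq4^{m-k}/\theta_{n,m}$. Finally, $(1+\omega)^22^{-\omega/2}\leq7$ for all $\omega\geq0$. Thus
$$
\frac{\theta_{n,m}}{\rho_{n,L}}\leq(28K)^k\,4^{m-k}\leq c^{-m},
$$
which completes the proof.\qed
\end{proof}

\section{The upper bound for $\xi_{n,m}$ -- the second part of Theorem~\ref{main}}\label{s4}

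We start with the effect of appending long words to a length distribution.

\begin{proposition}\label{long}
Let $1\leq k<m$, and let $L'\in\mathcal L_{n,k}$ have deficiency $\eps>0$. Let $L_a$ be obtained from $L'$ by appending $m-k$ copies of $a$. Then
$$
\lim_{a\to\infty}\rho_{n,L_a}=\rho_{n,L'}\,\eps^{m-k}.
$$
\end{proposition}
\begin{proof}
Put $r:=m-k$. For large $a$, we have $L_a\in\mathcal L_{n,m}$, and by (\ref{pr}),
$$
|PR_n(L_a)|=|PR_n(L')|\prod_{i=0}^{r-1}(\eps n^a-i).
$$
So it suffices to show that $|UD_n(L_a)|\sim|UD_n(L')|\,n^{ar}$. Fix a code $C$ in the finite set $UD_n(L')$, and choose $w_1,\ldots,w_r\in X^a$ independently and uniformly. We show that appending them to $C$ gives a uniquely decodable code with probability tending to $1$.

Let $h:=\lfloor a/2\rfloor$, and let $w_i'$ be the prefix of $w_i$ of length $h$. Consider the following conditions:
\begin{itemize}
\item[(i)] no $w_i'$ is a factor of a word from $C^*$;
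\item[(ii)] if $w_j'$ occurs in $w_i$ after exactly $d<h$ letters, then $i=j$ and $d=0$.
\end{itemize}
Every factor of a word from $C^*$ labels a path in the flower automaton of $C$. By (\ref{eig}) and the positivity of $\beta$, there are $O(z^{-h})$ paths of length $h$. Hence (i) fails with probability $O((nz)^{-h})$, where $nz>1$. Each triple $(i,j,d)$ excluded by (ii) occurs with probability $n^{-h}$; if $i=j$, this is because $h$ letters of $w_i$ are determined by earlier ones. So (ii) fails with probability at most $r^2hn^{-h}$. Both probabilities tend to $0$.

Assume (i) and (ii), and suppose that some word has two different factorizations over the extended code. We may assume that they begin with different indices. Since $C$ is uniquely decodable, at least one of them uses a new word. Let $P$ be the first position at which a new word starts in either of them, say $w_i$ in the first factorization. By (i), a new word $w_j$ must start in the second factorization at a position $P+d$ with $0\leq d<h$. By (ii), we get $d=0$ and $i=j$. The part preceding $P$ is factorized over $C$ in both cases, hence in the same way. So the two factorizations begin with the same index, a contradiction.\qed
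\end{proof}

\begin{restated}{main}
{\rm(Upper bound.)} We have $\xi_{n,m}\leq\theta_{n,m}$ for all $n\geq2$ and $m\geq1$.
\end{restated}
\begin{proof}
Let $1\leq k<m$, and write $k=q(n-1)+r$ as in (\ref{sig}). Let $\Lambda_k$ consist of $n-1$ copies of each of $1,\ldots,q$, followed by $r$ copies of $q+1$. Its deficiency is $\varsigma_{n,k}$, so Proposition~\ref{long} gives
\begin{equation}\label{up}
\xi_{n,m}\leq\rho_{n,\Lambda_k}\,\varsigma_{n,k}^{m-k}\leq\varsigma_{n,k}^{m-k}.
\end{equation}
For $k=0$, the inequality $\xi_{n,m}\leq\varsigma_{n,0}^m=1$ is trivial.\qed
\end{proof}

\begin{remark}\label{range}
Let $m\geq3n-3$. For every $k\leq n-1$, we have
$$
\varsigma_{n,k}^{m-k}\geq n^{-k(m-k)/(n-1)}\geq n^{-(m-n+1)}\geq n^{-2(m-2n+2)}=\varsigma_{n,2n-2}^{m-2n+2}.
$$
So the minimum defining $\theta_{n,m}$ is attained at some $k\geq n$. Then $\Lambda_k$ is not constant, $\rho_{n,\Lambda_k}<1$ by \cite{W1}, and (\ref{up}) gives $\xi_{n,m}<\theta_{n,m}$.

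For $m=2n-1$, the bound $\varsigma_{n,k}\geq n^{-k/(n-1)}$ gives $\theta_{n,m}=n^{-n}$. A direct count gives $\rho_{n,\Lambda_n}=n/(2n-1)$. For $n=2,3,4$, inequality (\ref{up}) with $k=n$ therefore bounds $\xi_{n,2n-1}$ by $1/6$, $4/135$ and $27/7168$, respectively. Each of these is smaller than $n^{-n}$, so for these alphabets Theorem~\ref{exact} does not extend to $m=2n-1$.
\end{remark}

\section{The case $m\leq2n-2$}\label{s5}

Let us denote $\phi(t):=(1-t/n)^{m-t}$. For $0\leq t<\min(m,n)$, we have $\phi(t)=\varsigma_{n,t}^{m-t}$.

\begin{restated}{exact}
If $1\leq m\leq2n-2$, then $\xi_{n,m}=\theta_{n,m}=\min_{0\leq t<\min(m,n)}\phi(t)$.
\end{restated}
\begin{proof}
By Section~\ref{s4}, we have $\xi_{n,m}\leq\theta_{n,m}\leq\min_t\phi(t)$. It remains to find, for every nondecreasing $L\in\mathcal L_{n,m}$, an integer $0\leq t<\min(m,n)$ with $\rho_{n,L}\geq\phi(t)$.

Write $L=(1,\ldots,1,b_1,\ldots,b_r)$, with $k=m-r$ ones and all $b_j\geq2$. If $r=0$, then $\rho_{n,L}=1$. So let $r\geq1$. Then $d:=n-k\geq1$ and $r\leq n+d-2<nd$. In the notation of Section~\ref{s3}, we have $\eps_k=d/n$ and
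\begin{equation}\label{e2}
\eps_{k+i}\geq(nd-i)/n^2\qquad(0\leq i<r).
\end{equation}
In a uniquely decodable code, the $k$ one-letter words are distinct, and no other code word is composed of these letters only. Together with (\ref{pr}), this gives
\begin{equation}\label{basic}
\rho_{n,L}\geq\prod_{j=1}^r\frac{\eps_{k+j-1}}{1-(k/n)^{b_j}}.
\end{equation}

\medskip\noindent{\it Case 1: $(r-1)n\leq k^2d$.}
Since $\eps_i=\eps_{i-1}(1-1/N_i)$, we can rewrite (\ref{basic}) as
$$
\rho_{n,L}\geq\phi(k)\prod_{j=1}^r\frac{(1-1/N_{k+j})^{r-j}}{1-(k/n)^{b_j}},
$$
where a zeroth power is read as $1$. By (\ref{e2}),
$$
\frac{r-j}{N_{k+j}}\leq\frac{r-j}{nd-j+1}\,n^{2-b_j}\leq\frac{r-1}{nd}\,n^{2-b_j}\leq k^2n^{-b_j}\leq(k/n)^{b_j}.
$$
By Bernoulli's inequality, each factor of the product is at least $1$. Hence $\rho_{n,L}\geq\phi(k)$.

\medskip
In the remaining cases, we assume that
\begin{equation}\label{not1}
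(r-1)n>k^2d.
\end{equation}
Then $r\geq2$. Also $r\geq k+1$, since otherwise $(r-1)n\leq(k-1)(k+1)d\leq k^2d$. Thus $2k+1\leq m\leq2n-2$, which gives $d\geq2$. By (\ref{e2}) and (\ref{basic}),
$$
\rho_{n,L}\geq\Pi:=\prod_{i=0}^{r-1}\frac{nd-i}{n^2}.
$$

\medskip\noindent{\it Case 2: $r\geq2k+4$.}
Here $3k+4\leq m\leq2n-2$, so $k+2<\min(m,n)$. We have $d(r-1)\leq d(n+d-1)\leq n(2d-1)$. Hence, for $0\leq i\leq r-1$,
$$
(nd-i)\big(nd-(r-1-i)\big)\geq nd(nd-r+1)\geq n^2(d-1)^2.
$$
Multiplying over all $i$, and using the concavity of the logarithm, we get
$$
\Pi\geq\Big(1-\frac{k+1}n\Big)^r\geq\Big(1-\frac{k+2}n\Big)^{r(k+1)/(k+2)}\geq\Big(1-\frac{k+2}n\Big)^{r-2}=\phi(k+2).
$$

\medskip\noindent{\it Case 3: $k+1\leq r\leq2k+3$.}
Here $k+1<\min(m,n)$, and we show that $\Pi\geq\phi(k+1)$. With $\delta:=1/(n(d-1))$, this is equivalent to
\begin{equation}\label{goal}
\prod_{i=1}^{r-1}\big(1+(n-i)\delta\big)\geq1+\frac kd.
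\end{equation}
If $k=0$, then $r-1\leq2\leq n$, and all factors are at least $1$. So let $k\geq1$. If $r=k+1$, then (\ref{not1}) says that $k+d>kd$, which forces $k=1$. Then (\ref{goal}) reduces to $(n-1)^2\geq n(n-2)$.

Now let $r\geq k+2$. The assumption $m\leq2n-2$ means that $2d\geq r-k+2$. So (\ref{not1}) gives $k^2<(r-1)(r+k+2)/(r-k+2)$. In other words, the convex function
$$
\psi(s):=(s-1)(s+k+2)-k^2(s-k+2)
$$
is positive at $s=r$. Since $\psi(k)=-2$, we must have $\psi(2k+3)=-k^3+k^2+16k+10>0$, and therefore $k\leq4$. Consequently,
$$
(k+1)(k+2)\leq8k\leq2n^2/d,
$$
where the last step uses $n^2=(k+d)^2\geq4kd$. Thus the product of the first $k+1$ factors in (\ref{goal}) is at least
$$
1+\delta\sum_{i=1}^{k+1}(n-i)=1+\frac{k+1-\frac{(k+1)(k+2)}{2n}}{d-1}\geq1+\frac{k+1-n/d}{d-1}=1+\frac kd.
$$

It remains to check that the other factors have product at least $1$. This is clear if $r\leq n+1$. Since $r\leq2k+3\leq k+7$ and $2n\geq r+k+2\geq2r-5$, the only other possibility is $r=n+2$. Then $d\geq4$, because $r\leq n+d-2$, and so $n-2\geq k+2$. The only factor smaller than $1$ is $1-\delta$, for $i=n+1$. The factor for $i=n-2$ has not been used yet, and $(1-\delta)(1+2\delta)\geq1$ since $\delta\leq1/2$. This proves (\ref{goal}) and completes the proof.\qed
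\end{proof}

\end{document}
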